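\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,float,algorithm,algorithmic,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\mi}{\mathrm{mi}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\title{\bf Minimax limits of covariance weighting in Gaussian functional change-plane regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Weighting functional responses by an estimated covariance can greatly improve subgroup identification in change-plane regression. This paper determines the order of the best possible gain. We observe $n$ noisy Gaussian curves on a common grid of $M$ points, under a regular design of fixed dimension. The covariance of the curves is dominated by a reproducing kernel with eigenvalues of order $j^{-2r}$, $r>1/2$, and its own eigenvalues are $O(j^{-a})$, $a\ge2r$. The subgroup effect is smooth and has Mahalanobis norm at least $M^{1/2}\rho$. We prove matching minimax bounds for locating the change-plane and for testing its existence. When the smoothness radius of the effect is a fixed large multiple of $\rho$, the estimation rate is $\min\{1,\,n^{-1}+(nM_{\rm eff}\rho^2)^{-1}\}$. Here $M_{\rm eff}=M$ if the covariance is known, and otherwise
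\[
M_{\rm eff}=\min\{M,\ (nM^2)^{2r/(4r+1)},\ n^{a}\}.
\]
The lower bound simulates data with an unknown covariance from data with inflated white noise. The upper bound uses inner products with held-out curves as control variates. In the middle regime, weights obtained by inverting the covariance of kernel-smoothed residual curves lose a further polynomial factor, whatever the smoothing parameter.
\end{abstract}

\noindent{\it Keywords:} Change-plane analysis; Functional response; Minimax lower bound; Reproducing kernel Hilbert space; Unknown covariance.

\section{Introduction}\label{sec1}
Curves and images are often recorded at many more locations than there are subjects. Dense sampling averages out measurement error, but it leaves the smooth variation between subjects intact. That variation can be reduced by weighting with the inverse covariance, which must itself be learned from the subjects.

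Our question comes from \citet{guan2025}, who studied the functional change-plane model
\begin{equation}\label{model1}
Y(s)=\bm X\T\bm\beta(s)+\tilde{\bm X}\T\bm\delta(s)\,I(Z_1+\bm Z_2\T\bm\gamma>0)+\nu(s)+e(s).
\end{equation}
Here $\tilde{\bm X}\in\mathbb R^d$ is a subvector of $\bm X\in\mathbb R^p$, $\bm\gamma\in\mathbb R^q$ is the grouping parameter, $\nu$ is a smooth random process, and $e$ is measurement error. Their smoothed estimator of $\bm\gamma$ has rate $(h/n)^{1/2}$ for bandwidths with $nh^2\to\infty$, and their test is analysed at effects of size $n^{-1/2}$. They also estimate the covariance $\Phi$ of $\nu+e$ in a reproducing kernel Hilbert space (RKHS) and refit with weights $\hat\Phi^{-1}$. In their smallest simulation this raises the classification accuracy from $0.886$ to $0.980$. Their Theorem 5 expresses the limiting variance of the refitted estimator through the true $\Phi^{-1}$, with no upper restriction on $M$. We ask how much of the benefit of knowing $\Phi$ any procedure can recover.

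For scalar responses, smoothing goes back to \citet{seo2007}. Unsmoothed least squares has rate $n^{-1}$ for a fixed effect \citep{yu2021,kang2022}, and a slower rate for a shrinking one \citep{lee2021}. For functional data, transitions in the sampling frequency are known for mean estimation \citep{cai2011} and change-point localization \citep{padilla2022}. Those results use norms that do not involve $\Phi^{-1}$, so they do not measure the gain from weighting. \citet{delaigle2012} showed that this gain can be unbounded. \citet{wang2021} obtained minimax classification rates when the covariance is diagonal in a given basis.

The closest results on unknown eigenvectors concern high-dimensional vectors. \citet{donoho2018} optimize the worst-case efficiency of estimated weights among orthogonally equivariant rules, for spiked covariances of dimension proportional to $n$. \citet{huang2025} prove that covariance uncertainty separates the minimax clustering error from the oracle error. \citet{wang2026} shows that two-sample tests based on a nonnegative quadratic form can lose power, and that negative weights can restore oracle power against shifts orthogonal to the principal directions. To our knowledge, the order of the unavoidable loss for noisy functional data, over all procedures and all sampling frequencies, has not been determined.

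We make three contributions, all for Gaussian errors and under the assumptions of Section~\ref{sec4}. First, we prove a minimax lower bound in which the noise level $M^{-1}$ available to an oracle is replaced by
\begin{equation}\label{omega}
\omega_*=\max\{M^{-1},\ (nM^2)^{-2r/(4r+1)},\ n^{-a}\}.
\end{equation}
The index $r$ describes the RKHS, and $a$ describes the eigenvalue decay of $\nu$. Second, we construct an estimator and a test that attain the bound up to constants. Third, we show that the weights of \citet{guan2025}, even when computed from the true residuals, can leave a noise level of order $(nM)^{-2r/(2r+1)}$ for every smoothing parameter once $M$ exceeds a large multiple of $n^{2r}$.

Sections~\ref{sec2} and~\ref{sec3} describe the estimator and the test. Section~\ref{sec4} states the results, Section~\ref{sec5} gives examples, and Section~\ref{sec6} discusses their scope. All proofs are in the appended Supplementary Material.

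\section{Estimation Procedure}\label{sec2}
We condition on the grid $s_1,\dots,s_M$ and identify each function with its vector of grid values. With $g_{\bm\gamma}(\bm Z)=I(Z_1+\bm Z_2\T\bm\gamma>0)$, the observations are
\begin{equation}\label{model2}
\mathbb Y_i=\sum_{j=1}^pX_{ij}\beta_j+g_{\bm\gamma}(\bm Z_i)\sum_{l=1}^d\tilde X_{il}\delta_l+\varepsilon_i,\qquad i=1,\dots,n .
\end{equation}
The $\varepsilon_i$ are independent $\N(0,\Phi)$ vectors with $\Phi=\Lambda+\mathcal E$, where $\Lambda$ is the covariance of $\nu$ and the diagonal matrix $\mathcal E$ is that of $e$. Let $\mathcal H$ be an RKHS with kernel $K$ and norm $\|\cdot\|_K$, and put $\bm K=\{K(s_j,s_{j'})\}$. Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $\bm K/M$, with orthonormal eigenvectors $u_1,\dots,u_M$. From now on, coordinates refer to this basis.

\subsection{Sample Splitting}\label{sec2.1}
Let $z_0$ bound $|\bm Z_2\T\bm\gamma|$ over the parameter set $\Upsilon$. A subject with $|Z_1|>z_0$ has a known label. By the \emph{anchored regression} we mean least squares on $\bm X$, fitted separately among subjects with $Z_1<-z_0$ and with $Z_1>z_0$. The first fit estimates the main effects. The difference between the two coefficients of $\tilde X_l$ estimates the $l$th subgroup effect. Given the covariates, this difference is unbiased and Gaussian, with covariance equal to the error covariance times a known factor $t_l^2$.

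Append $n$ independent standard normal coordinates to every response, and pad the coefficient vectors with zeros. This artificial noise acts as a ridge penalty. Divide the subjects into four quarters. In the first quarter, keep those with $Z_1<-z_0$ and take orthonormal contrasts orthogonal to their design matrix. The resulting \emph{residual curves} are independent copies of the padded error $\varepsilon$. Divide them into five batches of the largest possible common size $N$.

\subsection{The Weighted Score}\label{sec2.2}
Put $m_0=\lfloor N/200\rfloor$. A tuning vector $(k_1,k_2,m_1,\theta)$ has $1\le k_1\le k_2\le M$, $1\le m_1\le m_0$ and $\theta\ge1$. For a curve $y$, write $y_\lo,y_\mi,y_\hi$ for its coordinates in $[1,k_1]$, $(k_1,k_2]$ and $(k_2,M]$. Let $\zeta_0,\zeta_1$ be disjoint blocks of its artificial coordinates, of lengths $m_0,m_1$.

Let the rows of $P_0$ be the middle blocks of $m_0$ curves in the first batch, and the rows of $P_1$ the low blocks of $m_1$ others. Define
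\[
V_0(y)=P_0y_\mi+m_0^{1/2}\theta\zeta_0,\qquad V_1(y)=P_1y_\lo+m_1^{1/2}\theta\zeta_1,\qquad V=(V_0\T,V_1\T)\T .
\]
Let $\hat\Gamma$ be the average of $VV\T$ over the second batch, with leading $m_0\times m_0$ block $\hat\Gamma_{00}$, and put $Q=\hat\Gamma^{-1}-\operatorname{diag}(\hat\Gamma_{00}^{-1},0)$. Regress $y_\lo$ on $V(y)$ without intercept in the third and fourth batches, obtaining $\hat B_1$ and $\hat B_2$. For an estimated effect $\hat\delta$, the \emph{score} is the linear functional
\begin{equation}\label{score}
f(y)=V(\hat\delta)\T QV(y)+\theta^{-1}\{\hat\delta_\lo-\hat B_1V(\hat\delta)\}\T\{y_\lo-\hat B_2V(y)\}.
\end{equation}

\begin{algorithm}[H]
\caption{Estimate $\bm\gamma$ with a finite set $\mathcal T$ of tuning vectors}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\hat\delta_1,\dots,\hat\delta_d$ by the anchored regression in the second quarter.
\STATE Form (\ref{score}) for each $\hat\delta_l$ and each tuning vector. Divide each score by its root mean square over the fifth batch, discarding zero scores.
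\STATE In the third quarter, apply the anchored regression to each scalar response $f(\mathbb Y_i)$. This gives main effects $\hat{\bm b}_0\in\mathbb R^p$ and subgroup effects $\hat{\bm b}_1\in\mathbb R^d$. Keep the score with the largest $\|\hat{\bm b}_1\|$.
\STATE Let $\hat{\bm\gamma}$ minimize $\sum_i\{f(\mathbb Y_i)-\bm X_i\T\hat{\bm b}_0-g_{\bm\gamma}(\bm Z_i)\tilde{\bm X}_i\T\hat{\bm b}_1\}^2$ over $\Upsilon$, the sum running over the fourth quarter.
\end{algorithmic}
\end{algorithm}

If a step is undefined, return any point of $\Upsilon$. The \emph{dyadic set} consists of all tuning vectors with $k_1,k_2\in\{\min(2^j,M):j\ge0\}$ and with $m_1$ and $\theta\le nM$ powers of two. It has $O\{\log^4(nM)\}$ elements and uses no smoothness or effect-size parameter.

\begin{remark}
The score borrows three ideas. The features $V$ are a randomized range finder \citep{halko2011}. Their analysis follows the split into large and small eigenvalues that \citet{tsigler2023} use for negative ridge penalties. The two independent regressions remove a quadratic bias, as in the double cross-fitting of \citet{newey2018}.
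\end{remark}

\section{Inference Procedure}\label{sec3}
To test $H_0:\delta_1=\dots=\delta_d=0$, use the output of Step 3 and set
\[
T_n=\max_f\max_{l\le d}|\hat b_{1l}(f)|/t_l .
\]
Under $H_0$, given the covariates and the unstandardized score, each ratio $\hat b_{1l}(f)/t_l$ has Student's distribution with $N$ degrees of freedom. Reject when $T_n$ exceeds its upper $\epsilon/(2d^2|\mathcal T|)$ quantile, and accept if $T_n$ is undefined. By Bonferroni's inequality, the level is at most $\epsilon$ for every $n$, $M$ and positive definite $\Phi$.

\section{Minimax Properties}\label{sec4}
We first give the assumptions and the parameter class. The numbers $p,d,q$, $r>1/2$, $a\ge2r$, $\alpha>0$ and $C_0\ge1$ are fixed. Constants $c,C,n_0$ may depend on them, on the design, and on $\epsilon$ where it appears. They never depend on $n,M,\rho$ or $L$.

\begin{assumption}\label{a1}
$\mu_j\le C_0j^{-2r}$ for all $j\le M$, and $\mu_j\ge C_0^{-1}j^{-2r}$ for $j\le M/C_0$.
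\end{assumption}

\begin{assumption}\label{a2}
\begin{enumerate}[label=(\roman*)]
\item The $(\bm X_i,\bm Z_i)$ are independent draws from a fixed law and are independent of the errors. The vectors $\bm X$ and $\bm Z_2$ are bounded.
\item $E(\bm Z_2\bm Z_2\T)$ is nonsingular, and the smallest eigenvalue of $E(\bm X\bm X\T\mid\bm Z)$ is bounded away from zero.
\item $\Upsilon$ is compact with nonempty interior, and $z_0$ is known. The conditional density of $Z_1$ given $\bm Z_2$ is bounded, and is bounded away from zero on $[-z_0-1,z_0+1]$.
\end{enumerate}
\end{assumption}

Assumption~\ref{a1} holds, with probability tending to one as $M\to\infty$, for the Sobolev space of integer order $r$ on $[0,1]$ and a grid drawn from a positive continuous density. It also holds with $r=b/D$ for the periodic Sobolev space of order $b>D/2$ on a regular $D$-dimensional lattice. Both facts are checked in Section~\ref{S5}. Assumption~\ref{a2} is a quantitative version of the usual design conditions for change-plane models.

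Let $\lambda_j(\cdot)$ denote the $j$th largest eigenvalue. The class $\mathcal C$ consists of all $\Phi=\Lambda+\mathcal E$ with
\[
0\preceq\Lambda\preceq\bm K,\qquad \lambda_j(\Lambda/M)\le C_0j^{-a}\ \ (j\le M),\qquad I\preceq\mathcal E\preceq C_0I .
\]
The first condition limits the roughness of the principal components, and the second limits their variances. The eigenvectors of $\Lambda$ are unknown. For $0<\rho\le L$, let $\mathcal P(\rho,L)$ contain all laws (\ref{model2}) with arbitrary $\beta_j$, $\bm\gamma\in\Upsilon$, $\Phi\in\mathcal C$ and
\begin{equation}\label{class}
\max_l\frac1M\sum_{j=1}^Mj^{2\alpha}(u_j\T\delta_l)^2\le L^2,\qquad \max_l\frac1M\delta_l\T\Phi^{-1}\delta_l\ge\rho^2 .
\end{equation}
For $\alpha=r$, the first inequality follows from $\|\delta_l\|_K\le C_0^{-1/2}L$. The second measures the effect after oracle weighting. Finally, put
\begin{equation}\label{rate}
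k=\min\{M,(L/\rho)^{1/\alpha}\},\qquad
R(\omega)=\frac1n+\frac{\omega}{n\rho^2}+\frac{\min(k,\omega^{-1/a})\,\omega^2+kM^{-2}}{n^2\rho^4}.
\end{equation}

\subsection{Subgroup Identification Theory}

\begin{theorem}\label{th1}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. There are $c,c_*\in(0,1)$ and $n_0$ such that, for $n\ge n_0$, all $M$ and $0<\rho\le c_*L$,
\[
\inf_{\tilde{\bm\gamma}}\ \sup_{\mathcal P(\rho,L)}P\big[\|\tilde{\bm\gamma}-\bm\gamma\|\ge c\min\{1,R(\omega_*)\}\big]\ge\tfrac14 ,
\]
where the infimum is over all estimators. For estimators that are given $\Phi$, the bound holds with $R(M^{-1})$ in place of $R(\omega_*)$.
\end{theorem}

\begin{theorem}\label{th2}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and fix $\epsilon\in(0,1)$. There are $c,C,n_0$ such that the following hold for $n\ge n_0$, all $M$ and $0<\rho\le L$.
\begin{enumerate}[label=(\roman*)]
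\item With a single tuning vector that depends on the class, Algorithm~\ref{alg} satisfies
\[
\sup_{\mathcal P(\rho,L)}P\big[\|\hat{\bm\gamma}-\bm\gamma\|>C\min\{1,R(\omega_*)\}\big]\le\epsilon .
\]
\item With the dyadic set it satisfies the same bound, provided $R(\omega_*)\log\log(nM)\le c$.
\item If $\Phi$ is given, some estimator satisfies the bound with $R(M^{-1})$ in place of $R(\omega_*)$.
\end{enumerate}
\end{theorem}

Thus the whole price of an unknown covariance is the replacement of $M^{-1}$ by $\omega_*$. The oracle rate serves only as a benchmark. Its $\rho^{-4}$ term is the familiar cost of an unknown direction of change \citep{korostelev2008,ndaoud2022}. The effective number of grid points is
\[
M_{\rm eff}=\frac1{\omega_*}=
\begin{cases}
M,& M\le n^{2r},\\
(nM^2)^{2r/(4r+1)},& n^{2r}\le M\le n^{a+a/(4r)-1/2},\\
n^a,& M\ge n^{a+a/(4r)-1/2}.
\end{cases}
\]
If $L/\rho$ is fixed, then $k$ is bounded and
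\begin{equation}\label{simple}
\min\{1,R(\omega_*)\}\asymp\min\Big\{1,\ \frac1n+\frac1{nM_{\rm eff}\,\rho^2}\Big\}.
\end{equation}

Theorem~\ref{th1} rests on the next result. It produces covariances under which an oracle faces noise of variance at most $5$, while every other procedure in effect faces variance at least $\theta/4$. The mean matrix is arbitrary, so the result applies to any decision problem about it.

\begin{theorem}\label{th3}
Let $1\le m\le n$ and $\theta\ge1$. Take either
\[
\text{\rm(a)}\ \ J=\lceil900n\theta^2\rceil,\ \ m^\circ=m,\qquad\text{or}\qquad\text{\rm(b)}\ \ J=m^\circ=16n .
\]
There is a distribution $\Pi$ on positive semidefinite matrices $\Lambda$ of order $m+J$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\operatorname{rank}\Lambda\le m^\circ$, $\|\Lambda\|\le8\theta$, and the leading $m\times m$ block of $(\Lambda+I)^{-1}$ is at least $I/5$.
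\item Draw $\Lambda\sim\Pi$, and then a matrix $\bm E$ with $n$ independent $\N(0,\Lambda+I)$ rows. Let $\Xi$ be an $n\times m$ matrix of independent standard normals. One Markov kernel maps, for every $\Theta\in\mathbb R^{n\times m}$, the law of $\Theta+(\theta/4)^{1/2}\Xi$ to within total variation distance $5e^{-n/2}$ of the law of $(\Theta,0)+\bm E$.
\end{enumerate}
\end{theorem}

In both cases the noise in the first $m$ coordinates can be predicted from the other $J$, but $n$ curves do not reveal how. In (a), each principal component has a rough part of strength $\theta\asymp(J/n)^{1/2}$, the scale of the spectral threshold of \citet{baik2005}. Smoothness requires $\theta J^{2r}\lesssim M$, which gives the middle term of (\ref{omega}) even at rank one. In (b) there are more components than subjects, which gives the last term.

The weighting step of \citet{guan2025} assumes $\nu\in\mathcal H$. Accordingly, let $\mathcal C_{\rm path}$ be the class with $\mathcal E$ as before and with $\Lambda$ the covariance of a centred Gaussian element of $\mathcal H$ satisfying $E\|\nu\|_K^2\le1$.

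\begin{corollary}\label{cor}
Theorems~\ref{th1} and~\ref{th2} hold with $\mathcal C_{\rm path}$ in place of $\mathcal C$ and $a=2r+1$ in each of two cases: {\rm(i)} $L/\rho\ge1/c_*$ is fixed, and the constants may depend on it; {\rm(ii)} $\alpha=r$ and $L=1$.
\end{corollary}

All three regimes appear in case (i). In case (ii), the middle term of (\ref{omega}) is absorbed by the cost of not knowing $\bm\delta$.

We next examine the weights of \citet[Section 2.2]{guan2025}. Given the true residuals and the true $\mathcal E=I$, their covariance estimator is
\[
\hat\Phi_\lambda=\frac1n\sum_{i=1}^nS_\lambda\varepsilon_i\varepsilon_i\T S_\lambda+I,\qquad S_\lambda=\bm K(\bm K+\lambda MI)^{-1}.
\]
Weighted least squares distinguishes the groups through $v_\lambda\T y$, where $v_\lambda=\hat\Phi_\lambda^{-1}\delta$.

\begin{theorem}\label{th4}
Suppose that Assumption~\ref{a1} holds and $M\ge Cn^{2r}$ for a large constant $C$. There is a rank-one $\Lambda$ with $\Phi=\Lambda+I\in\mathcal C\cap\mathcal C_{\rm path}$ for which the following holds. Let $\delta\ne0$ be a multiple of $u_1$ and put $\rho^2=\delta\T\Phi^{-1}\delta/M$. With probability tending to one as $n\to\infty$,
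\[
\inf_{\lambda>0}\frac{v_\lambda\T\Phi v_\lambda}{(v_\lambda\T\delta)^2}\ge\frac{c\,(nM)^{-2r/(2r+1)}}{\rho^2}.
\]
\end{theorem}

The left side is the noise-to-signal ratio of the weights on a new curve. In the middle regime the bound exceeds $\omega_*/\rho^2$ by a factor of order $(M/n^{2r})^{2r/\{(2r+1)(4r+1)\}}$, and no data-driven $\lambda$ avoids it. The theorem concerns these weights, and is not a convergence rate for the full iterative estimator.

\subsection{Subgroup Testing Theory}

\begin{theorem}\label{th5}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and fix $\epsilon\in(0,1)$. There are $c,C,n_0$ such that the following hold for $n\ge n_0$, all $M$ and $0<\rho\le c_*L$.
\begin{enumerate}[label=(\roman*)]
\item If $R(\omega_*)\ge C$, then for every test, the largest type I error over $\Phi\in\mathcal C$ and the largest type II error over $\mathcal P(\rho,L)$ sum to at least $1/2$.
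\item If $R(\omega_*)\le c$, the test of Section~\ref{sec3} with the tuning vector of Theorem~\ref{th2}(i) has power at least $1-\epsilon$ on $\mathcal P(\rho,L)$. The same holds for the dyadic set if $R(\omega_*)\log\log(nM)\le c$.
\end{enumerate}
If $\Phi$ is given, the boundary is $R(M^{-1})\asymp1$ in the same sense. These statements also hold for $\mathcal C_{\rm path}$ in the two cases of Corollary~\ref{cor}.
\end{theorem}

For fixed $L/\rho$, the detection boundary is $\rho\asymp(nM_{\rm eff})^{-1/2}$. In case (ii) of Corollary~\ref{cor}, solving $R(\omega_*)\asymp1$ gives
\[
\rho\asymp\min\{n^{-1/2}M^{-1/4},\ (nM)^{-2r/(4r+1)}\}+n^{-r-3/4}.
\]
The first term is the oracle boundary, which vanishes as $M\to\infty$. The second remains however dense the grid is.

\section{Examples}\label{sec5}
The designs in this section satisfy Assumption~\ref{a2}.

\subsection{Root-$n$ Local Alternatives}
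Take a Sobolev space on $[0,1]$ with a random grid as above. Let $\nu$ have a fixed finite-rank covariance with eigenfunctions in $\mathcal H$, and scale $K$ so that $E\|\nu\|_K^2\le1$. The simulations of \citet{guan2025} use rank two. Let $\bm\delta=n^{-1/2}\bm\tau$, where the components of $\bm\tau$ lie in $\mathcal H$ and one of them lies outside the span of the eigenfunctions.

Since $\delta\T\Phi^{-1}\delta\ge\operatorname{dist}^2(\delta,\operatorname{range}\Lambda)/C_0$, we may take $\alpha=r$ and $\rho\asymp L\asymp n^{-1/2}$ for large $M$. Then $R(\omega_*)\asymp n^{-1}+\omega_*\to0$ as $n,M\to\infty$. At these alternatives the statistic of \citet[Theorem 6]{guan2025} stays bounded in probability. Nevertheless they can be detected with power tending to one, and $\bm\gamma$ can be estimated at rate $n^{-1}+\omega_*$.

\subsection{Image Responses}
Take three-dimensional periodic images with two square-integrable derivatives, in case (i) of Corollary~\ref{cor}. Then $r=2/3$ and $M_{\rm eff}=\min\{M,(nM^2)^{4/11},n^{7/3}\}$. Let $\rho^2=1/M$, so that an oracle estimates $\bm\gamma$ at rate $n^{-1}$ for every $M$. Without $\Phi$, this rate is attainable if and only if $M=O(n^{4/3})$. Once $M$ exceeds a large multiple of $n^{10/3}$, even the existence of subgroups cannot be detected uniformly.

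\section{Discussion}\label{sec6}
Covariance weighting can achieve far more than the rates previously established for model (\ref{model1}), and (\ref{rate}) with $\omega=\omega_*$ is its limit over $\mathcal P(\rho,L)$. In particular, no estimated weights match the oracle uniformly when $M/n^{2r}\to\infty$. The least favourable covariances depend on $n$ and $M$, so this conclusion does not address limit theorems at a fixed parameter.

The lower bounds carry over to any larger error class, whereas our upper bounds use Gaussianity. Algorithm~\ref{alg} is meant to prove sharpness, and we have neither optimized its constants nor studied it numerically. Growing $q$, exact constants, and the rate for $\mathcal C_{\rm path}$ outside the two cases of Corollary~\ref{cor} are not treated here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

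We use three standard facts about an $m\times h$ matrix $G$ of independent standard normals. Each of the events
\begin{equation}\label{DS}
\|G\|>\sqrt m+\sqrt h+t,\qquad s_{\min}(G)<\sqrt m-\sqrt h-t\quad(m\ge h)
\end{equation}
has probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{davidson2001}. For a fixed matrix $A$, $E\|GA\|\le\sqrt m\|A\|+\|A\|_F$ \citep[Proposition 10.1]{halko2011}. If $m>h+1$, then $E(G\T G)^{-1}=I/(m-h-1)$. Also, Assumption~\ref{a2} gives
\begin{equation}\label{margin}
P(g_{\bm\gamma}\ne g_{\bm\gamma'})\asymp E|\bm Z_2\T(\bm\gamma-\bm\gamma')|\asymp\|\bm\gamma-\bm\gamma'\|\qquad(\bm\gamma,\bm\gamma'\in\Upsilon).
\end{equation}

\section{Proof of Theorem~\ref{th3}}
Write $(\Theta,0)+\bm E=(U,W)$, where $U$ is $n\times m$ and $W$ is $n\times J$.

\medskip\noindent{\it Case (a): the covariances.}
Let $\mathcal B=\{B\in\mathbb R^{J\times m}:\|B\|^2\le1-1/(4\theta)\}$. For $B\in\mathcal B$ put
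\[
\Omega_B=(I-B\T B)^{-1}\preceq4\theta I,\qquad \Lambda_B=\begin{pmatrix}I\\B\end{pmatrix}\Omega_B\,(I,\ B\T).
\]
This matrix has rank $m$ and norm at most $8\theta$. A row of $\bm E$ has the form $(\xi+e_1,\,B\xi+e_2)$, with $\xi\sim\N(0,\Omega_B)$ and standard normal $e_1,e_2$. Its second block $w$ has covariance $I+B\Omega_BB\T=(I-BB\T)^{-1}$. Since $\Omega_B^{-1}+B\T B=I$, we have $\xi\mid w\sim\N(B\T w,I)$. Hence
\begin{equation}\label{UW}
U=\Theta+WB+\sqrt2\,\Xi',
\end{equation}
with $\Xi'$ standard normal and independent of $(B,W)$. The leading block of $(\Lambda_B+I)^{-1}$ is the inverse of the conditional covariance, namely $I/2$. This proves (i).

\medskip\noindent{\it Case (a): the prior.}
Put $\kappa=J(1+1/\theta)$. Give $B$ the density on $\mathcal B$ proportional to $\det(I-BB\T)^{-n/2}\exp(-\kappa\|B\|_F^2/2)$. The determinant cancels the one in the likelihood of $W$. Thus the density of $B$ given $W$ is proportional to
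\begin{equation}\label{post}
I(B\in\mathcal B)\exp[-\tr\{B\T(\kappa I-W\T W)B\}/2].
\end{equation}
Call $W$ \emph{good} if $\|WW\T-JI\|\le J/(2\theta)$. For each $B\in\mathcal B$, the row covariance of $W$ has $m$ eigenvalues in $[1,4\theta]$, and the rest equal one. So $WW\T$ is distributed as $GG\T+G_1DG_1\T$. Here $G$ is $n\times J$ standard normal, $G_1$ holds its first $m$ columns, and $0\preceq D\preceq4\theta I$. The choice of $J$ gives $\sqrt{Jn}\le J/(30\theta)$ and $n\theta\le J/(900\theta)$. By (\ref{DS}) with $t=\sqrt n$, outside probability $3e^{-n/2}$,
\[
\|WW\T-JI\|\le4\sqrt{Jn}+4n+36n\theta\le J/(2\theta).
\]

Fix a good $W$. Every eigenvalue $x$ of $WW\T$ satisfies $x\ge J/2$ and $J/(2\theta)\le\kappa-x\le3J/(2\theta)$. Therefore $H=(\kappa I-W\T W)^{-1}$ is positive definite, and
\[
H\preceq\kappa^{-1}I+(2\theta/J)P_W,\qquad WHW\T\succeq(\theta/3)I,
\]
where $P_W$ projects onto the $n$-dimensional row space of $W$. The law (\ref{post}) is that of $B'=H^{1/2}G'$ conditioned on $B'\in\mathcal B$, with $G'$ a $J\times m$ standard normal matrix. By (\ref{DS}), outside probability $2e^{-n/2}$,
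\[
\|B'\|^2\le\frac{(\sqrt J+2\sqrt n)^2}{\kappa}+\frac{18n\theta}{J}
\le1-\frac1{2\theta}+\frac4{30\theta}+\frac{22}{900\theta}\le1-\frac1{4\theta}.
\]
Dropping the conditioning therefore costs at most $2e^{-n/2}$ in total variation. Once it is dropped, (\ref{UW}) shows that the columns of $U-\Theta$ are independent $\N(0,WHW\T+2I)$ vectors given $W$.

The kernel draws $W$ from its marginal law, which does not involve $\Theta$. If $W$ is good, it adds to each input column an independent $\N\{0,WHW\T+(2-\theta/4)I\}$ vector, and returns the result together with $W$. Otherwise it returns zero. The total error is at most $5e^{-n/2}$.

\medskip\noindent{\it Case (b).}
Let $B\in\mathbb R^{J\times m}$ have independent $\N(0,1/J)$ entries, conditioned on $\|B\|\le2$. By (\ref{DS}), the conditioning removes probability at most $e^{-n/2}$. Put $\Lambda_B=\theta(B,\ I)\T(B,\ I)$, which has rank $J$ and norm at most $5\theta$. Then
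\[
U=\Theta+\sqrt\theta\,GB+E_1,\qquad W=\sqrt\theta\,G+E_2,
\]
with independent standard normal matrices $G,E_1,E_2$. Given $B$, the rows of $U-\Theta-WB=E_1-E_2B$ have covariance $I+B\T B\preceq5I$. The conditional covariance of the first block given the second is no larger, which proves (i).

Drop the conditioning on $B$. Given $(G,W)$, the columns of $U-\Theta$ are independent $\N(0,\theta GG\T/J+I)$ vectors. Outside probability $e^{-n/2}$, $GG\T/J\succeq I/4$. The kernel draws $(G,W)$ and adds the missing noise as in (a).\qed

\section{Proofs of Theorem~\ref{th1} and Theorem~\ref{th5}(i)}\label{S2}
Take $\mathcal E=I$, all $\beta_j=0$, and $\delta_l=0$ for $l\ge2$. Put $\ell=\min(k,\omega_*^{-1/a})$, so that $1\le\ell\le n$. Let $c_1,c_2\in(0,1)$ be small constants.

\medskip\noindent{\it Step 1: two constructions.}
Construction I has $\Lambda=0$, $\theta=4$ and $m=\lceil c_1k\rceil$. Construction II is used only if $c_2M\omega_*\ge1$, and has $\theta=c_2M\omega_*$ and $m=\lceil c_1\ell\rceil$. It places the prior of Theorem~\ref{th3} on the first $J'=m+J$ coordinates. We use case (a) if $\omega_*$ is the middle term of (\ref{omega}), and case (b) otherwise.

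In case (a), $J'\le902n\theta^2$ and $(M\omega_*)^{4r+1}=M/n^{2r}$. Hence $\theta J'^{2r}\le Cc_2M$ and $\theta m^a\le2^ac_2M$. In case (b), $\omega_*=n^{-a}$ and $\theta J'^{2r}\le\theta J'^a\le17^ac_2M$. For small $c_2$, both cases give
\[
J'\le\theta J'^{2r}\le M/(8C_0),\qquad 8\theta(m^\circ)^a\le M .
\]
Thus the construction fits in $\mathbb R^M$, and $8\theta\le M\mu_{J'}$ by Assumption~\ref{a1}. It follows that $\Lambda\preceq\bm K$ and $\Phi\in\mathcal C$.

In both constructions, let $\delta_1$ vanish beyond its first $m$ coordinates. Draw these as $\delta\sim\N(0,AM\rho^2I_m/m)$, independently of $\Lambda$. For $0<t<1$ we have $P(\chi^2_m\le tm)\le(et)^{1/2}$ and $P(\chi^2_m\ge m/t)\le t$. So there are absolute constants $A,A'$ such that $5M\rho^2\le\|\delta\|^2\le A'M\rho^2$ with probability at least $0.95$. On this event the second inequality in (\ref{class}) holds, by Theorem~\ref{th3}(i) in Construction II. The first holds for small $c_1,c_*$, because $m\le\max(1,2c_1k)$.

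\medskip\noindent{\it Step 2: the white-noise experiment.}
Let $w\in\mathbb R^n$ have entries $\tilde X_{i1}g_{\bm\gamma}(\bm Z_i)$. The data can be simulated from the covariates and $w\delta\T+(\theta/4)^{1/2}\Xi$. This is exact in Construction I, and has error at most $5e^{-n/2}$ in Construction II. After integrating out $\delta$, the $m$ columns are independent $\N\{0,(\theta/4)(I+\tau ww\T)\}$ vectors, with $\tau=4AM\rho^2/(m\theta)$. For any vectors $x,x'$,
\[
\mathrm{KL}\{\N(0,I+xx\T),\N(0,I+x'{x'}\T)\}\le\tfrac12\|x-x'\|^2\min\{1,(\|x\|+\|x'\|)^2\}.
\]
The first bound follows by revealing the scalar normal factor. For the second, the symmetrized divergence between covariances $\Sigma,\Sigma'\succeq I$ is $\frac12\tr\{(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\}\le\frac12\|\Sigma-\Sigma'\|_F^2$. Given the covariates, the divergence between the experiments with $w$ and $w'$ is therefore at most
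\begin{equation}\label{KL}
Cm\tau\min(1,n\tau)\|w-w'\|^2\le\frac{C\|w-w'\|^2}{n\,b},\qquad b=\frac{\theta}{nM\rho^2}+\frac{m\theta^2}{(nM\rho^2)^2}.
\end{equation}

Construction I has $n^{-1}+b\ge cR(M^{-1})$, and its covariance is known. If Construction II is unavailable, then $R(\omega_*)\le CR(M^{-1})$. If it is available, the larger of the two values of $b$ satisfies $n^{-1}+b\ge cR(\omega_*)$.

\medskip\noindent{\it Step 3: conclusion.}
Choose $\bm\gamma,\bm\gamma'\in\Upsilon$ at distance $\eta=c\min\{1,\max(n^{-1},b)\}$. By (\ref{margin}), both $P(w\ne w')$ and $E\|w-w'\|^2$ are at most $Cn\eta$. By (\ref{KL}) and Pinsker's inequality, the two white-noise laws are within total variation $C\min\{n\eta,(\eta/b)^{1/2}\}\le0.1$ for small $c$. For large $n$, the two mixture laws of the data are within $0.2$. Under one of them, any given estimator errs by at least $\eta/2$ with probability at least $0.4$. Removing the prior mass $0.05$ outside the class proves Theorem~\ref{th1}.

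For testing, take $w'=0$ and keep the prior on $\Lambda$. The divergence (\ref{KL}) is at most $C/b$, which is small when $R(\omega_*)$ is large. The two error probabilities then sum to at least $0.75$. For known $\Phi$, use Construction I alone.\qed

\section{Proofs of Theorem~\ref{th2} and Theorem~\ref{th5}(ii)}
We say that an event is \emph{likely} if its probability can be made to exceed any prescribed number below one by adjusting the constants. Only a fixed number of such events is used.

\begin{lemma}\label{lem1}
Let $P$ have $m$ independent $\N(0,\Psi)$ rows, let $\theta>0$, and fix a vector $x$. Suppose that $m\ge4\sum_j\min\{1,\lambda_j(\Psi)/\theta\}^2$ and $m\ge m_\epsilon$. With probability at least $1-\epsilon$ there is a matrix $D$ such that, for all $v$,
\begin{align}
\|\Psi^{1/2}(v-P\T Dv)\|^2+m\theta^2\|Dv\|^2&\le C\theta\|v\|^2,\label{L1}\\
|(Dv)\T Px|&\le C\|v\|\|x\|,\label{L2}\\
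(Px)\T(P\Psi P\T+m\theta^2I)^{-1}Px&\le C\|x\|^2/\theta.\label{L3}
\end{align}
The constants $C$ and $m_\epsilon$ depend only on $\epsilon$.
\end{lemma}

\begin{proof}
Diagonalize $\Psi$. Let the subscript $+$ refer to eigenvalues above $\theta$, and $-$ to the others. Write $P=(P_+,P_-)=(G_+\Psi_+^{1/2},G_-\Psi_-^{1/2})$. The matrix $G_+$ has at most $m/4$ columns, $\|\Psi_-\|\le\theta$, and $\|\Psi_-\|_F^2\le m\theta^2$. The Gaussian facts above and Markov's inequality give, with probability at least $1-\epsilon$,
\[
s_{\min}(G_+)\ge\sqrt m/4,\qquad\|G_-\Psi_-\|\le C\theta\sqrt m,\qquad\|P_-x_-\|\le C\sqrt{m\theta}\,\|x\|.
\]
Put $Dv=G_+(G_+\T G_+)^{-1}\Psi_+^{-1/2}v_+$, with $D=0$ if no eigenvalue exceeds $\theta$. Then $P_+\T Dv=v_+$ and $\|D\|\le4(m\theta)^{-1/2}$. Hence
\[
\Psi^{1/2}(v-P\T Dv)=(0,\ \Psi_-^{1/2}v_--\Psi_-G_-\T Dv),\qquad (Dv)\T Px=v_+\T x_++(Dv)\T P_-x_-,
\]
which give (\ref{L1}) and (\ref{L2}). For every $z\in\mathbb R^m$,
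\[
|z\T Px|\le\|P_+\T z\|\|x\|+\|z\|\|P_-x_-\|\le C\theta^{-1/2}\|x\|\big(\|\Psi^{1/2}P\T z\|+\sqrt m\,\theta\|z\|\big).
\]
This gives (\ref{L3}) by duality.
\end{proof}

By Assumption~\ref{a2}, it is likely that $cn\le N\le n$ and that every Gram matrix in the anchored regressions is at least $cnI$. In particular $t_l^2\le C/n$. We condition on such covariates in the first three quarters. Fix $l$ such that $\delta=\delta_l$ has $\Delta^2:=\delta\T\Phi^{-1}\delta\ge M\rho^2$, and write $\hat\delta=\hat\delta_l$, $t=t_l$ and $R=R(\omega_*)$. For a score $f$, let $\sigma_f^2$ be its conditional variance on a new error vector.

\begin{lemma}\label{lem2}
Let $R\le c$. There is a dyadic tuning vector, depending only on $n,M,\rho,L$ and the constants, for which $\sigma_f^2/f(\delta)^2\le CnR$ is likely.
\end{lemma}

\begin{proof}
{\it Step 1: tuning.} Let $\langle x\rangle$ be the least power of two that is at least $x$. For a small constant $\eta$ and a large constant $A$, put
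\begin{gather*}
k_1=\min\{M,\langle(L/(\eta\rho))^{1/\alpha}\rangle\},\qquad\theta_0=M\omega_*+(k_1/n)^{1/2},\\
k_2=\min\{M,\langle n\theta_0^2\rangle\},\qquad\theta=\langle A\theta_0\rangle .
\end{gather*}
Then $k_1\le k_2$, and $\theta\le nM$ for large $n$. By (\ref{class}), $\|(\delta_\mi,\delta_\hi)\|\le\eta\Delta$. If the high block is nonempty, then $\Lambda\preceq\bm K$ and $\omega_*^{4r+1}\ge(nM^2)^{-2r}$ give
\begin{equation}\label{high}
\|\cov(\varepsilon_\hi)\|\le C_0+C_0M(nM^2\omega_*^2)^{-2r}\le2C_0M\omega_*\le\theta .
\end{equation}
By interlacing, every principal submatrix of $\Phi$ has $j$th eigenvalue at most $C_0(1+Mj^{-a})$. Comparison with an integral gives
\[
F(h):=\sum_{j\le h}\min\{1,C_0(1+Mj^{-a})/\theta\}^2\le\min\{h,\ C(M/\theta)^{1/a}+Ch/\theta^2\}.
\]
Since $\omega_*\ge n^{-a}$, we have $F(k_2)\le C(A^{-1/a}+A^{-2})n\le m_0/16$ for a large $A$ not depending on $\eta$. Take $m_1=\langle4F(k_1)+m_\epsilon\rangle$, which is at most $m_0$ for large $n$. Lemma~\ref{lem1} applies to $P_0$ with $x=\delta_\mi$, and to $P_1$. We condition on a first batch for which its conclusions hold, with matrices $D_0,D_1$.

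\medskip\noindent{\it Step 2: the residual covariance.}
Let $\Gamma=\cov\{V(\varepsilon)\}$, and let $B$ be the population regression coefficient of $\varepsilon_\lo$ on $V(\varepsilon)$. The residual $\varepsilon_\lo-BV(\varepsilon)$ is independent of $V(\varepsilon)$. Denote its covariance by $\Sigma$. By (\ref{L1}),
\[
v\T\Sigma v\le\var\{v\T\varepsilon_\lo-(D_1v)\T V_1(\varepsilon)\}\le C\theta\|v\|^2 .
\]
Since also $\Sigma\preceq\cov(\varepsilon_\lo)$, we obtain
\begin{equation}\label{Sig}
\|\Sigma\|\le C\theta,\qquad\tr\Sigma^2\le C\theta^2F(k_1)\le C\theta^2m_1 .
\end{equation}

\noindent{\it Step 3: the retained signal.}
Put $\psi=\delta_\lo-BV(\delta)$ and
\[
S_V=V(\delta)\T\Gamma^{-1}V(\delta),\qquad S_0=V_0(\delta)\T\Gamma_{00}^{-1}V_0(\delta),\qquad S=S_V+\|\psi\|^2/\theta .
\]
Let $v=\Phi^{-1}\delta$, so that $\|v\|^2\le v\T\Phi v=v\T\delta=\Delta^2$. Consider the functional $\phi(y)=v_\lo\T y_\lo+(D_0v_\mi)\T V_0(y)$. We have
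\[
\phi(\varepsilon)=v\T\varepsilon-v_\hi\T\varepsilon_\hi-\{v_\mi\T\varepsilon_\mi-(D_0v_\mi)\T V_0(\varepsilon)\},
\]
so $\var\phi(\varepsilon)\le C\theta\Delta^2$ by (\ref{high}) and (\ref{L1}). By (\ref{L2}), $\phi(\delta)\ge(1-C\eta)\Delta^2\ge\Delta^2/2$ for small $\eta$.

Write $\phi(y)=v_\lo\T\{y_\lo-BV(y)\}+z\T V(y)$ for a suitable $z$. The two terms are independent at $y=\varepsilon$, so $z\T\Gamma z\le C\theta\Delta^2$. Evaluating at $y=\delta$ gives
\[
\Delta^2/2\le\Delta\|\psi\|+C\Delta(\theta S_V)^{1/2},\qquad\text{and hence}\qquad S\ge c\Delta^2/\theta .
\]
By (\ref{L3}), $S_0\le C\eta^2\Delta^2/\theta$. These constants do not depend on $\eta$, which we now fix so that $S_0\le S/8$. Then $k_1\le Ck$, $\theta\le C\{M\omega_*+(k/n)^{1/2}\}$ and $m_1\le C(\ell+k/\theta^2)$, with $\ell\le n$ as in Section~\ref{S2}. Using $x\le1+x^2$ for $x=(k/n)^{1/2}/(M\rho^2)$, we get
\begin{equation}\label{Sbound}
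\frac1S+\frac{m_1}{nS^2}\le C\Big\{\frac{\theta}{M\rho^2}+\frac{\ell\theta^2+k}{nM^2\rho^4}\Big\}\le CnR .
\end{equation}

\noindent{\it Step 4: moments of the score.}
Put $m=m_0+m_1\le N/100$. By (\ref{DS}) it is likely that $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$, and we condition on such a second batch. By block inversion, $Q$ has rank $m_1$ and $0\preceq Q\preceq2\Gamma^{-1}$. Also $V(\delta)\T QV(\delta)\ge S_V/2-2S_0$.

The inverse Wishart mean shows that, for fixed $x$ and $j=1,2$,
\begin{equation}\label{reg}
E(\hat B_j-B)x=0,\qquad\cov\{(\hat B_j-B)x\}=\frac{x\T\Gamma^{-1}x}{N-m-1}\,\Sigma .
\end{equation}
The estimate $\hat\delta$ is distributed as $\delta+t\varepsilon$, so $EV(\hat\delta)\T\Gamma^{-1}V(\hat\delta)=S_V+t^2m\le S+C$. Since $\hat\delta,\hat B_1,\hat B_2$ are independent, $\hat\psi=\hat\delta_\lo-\hat B_1V(\hat\delta)$ has mean $\psi$ and covariance $\tau\Sigma$ with $\tau\le C(1+S)/n$. By (\ref{Sig}),
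\[
\Omega:=\theta^{-2}E\hat\psi\T\Sigma\hat\psi=\theta^{-2}(\psi\T\Sigma\psi+\tau\tr\Sigma^2)\le C(S+m_1/n).
\]
Now $f(\delta)=V(\hat\delta)\T QV(\delta)+\theta^{-1}\hat\psi\T\{\psi-(\hat B_2-B)V(\delta)\}$. Applying (\ref{reg}) to $\hat B_2$ gives
\begin{align*}
Ef(\delta)&\ge S_V/2-2S_0+\|\psi\|^2/\theta\ge S/4,\\
\var f(\delta)&\le2\Big\{4t^2S_V+\frac{\tau\,\psi\T\Sigma\psi}{\theta^2}+\frac{\Omega S_V}{N-m-1}\Big\}\le\frac{CS(1+S)}n,\\
E\sigma_f^2&\le2\Big\{4S_V+4t^2m_1+\Omega\Big(1+\frac m{N-m-1}\Big)\Big\}\le C(S+m_1/n).
\end{align*}
By (\ref{Sbound}), $\var f(\delta)/S^2\le CR$, which is small. Thus it is likely that $f(\delta)\ge S/8$ and $\sigma_f^2\le C(S+m_1/n)$. Another use of (\ref{Sbound}) completes the proof.
\end{proof}

\noindent{\it Selection and testing.}
Part (i) of Theorem~\ref{th2} is trivial if $R>c$, because $\Upsilon$ is bounded. So in both (i) and (ii) we may assume that $R\log(2d|\mathcal T|)$ is below a small constant. As $R\ge1/n$, the ratio $\log(2d|\mathcal T|)/n$ is then small too.

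By chi-squared and Gaussian tail bounds and a union bound, it is likely that every standardized score has error variance in $[1/2,2]$, and that every estimate in Step 3 has error at most
\[
x_n=C\{\log(2d|\mathcal T|)/n\}^{1/2}\le1 .
\]
By Lemma~\ref{lem2}, some standardized score has $|f(\delta_l)|\ge c(nR)^{-1/2}$, and $x_n$ is an arbitrarily small fraction of this value. The Student quantile in Section~\ref{sec3} is at most $C\{\log(2d|\mathcal T|)\}^{1/2}$, so the test rejects. This proves Theorem~\ref{th5}(ii). Moreover, the selected score has $\chi:=\|\hat{\bm b}_1\|\ge c(nR)^{-1/2}$, with $x_n/\chi$ as small as we wish.

\medskip\noindent{\it The last step of the algorithm.}
Condition on the first three quarters, and let $\bm\gamma_0$ be the true value. Put $h=\tilde{\bm X}\T\hat{\bm b}_1$ and $e'=f(\mathbb Y)-\bm X\T\hat{\bm b}_0-hg_{\bm\gamma_0}$. Then $|e'-f(\varepsilon)|\le Cx_n$. The loss at $\bm\gamma$ minus the loss at $\bm\gamma_0$ is
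\[
\varphi_{\bm\gamma}=|g_{\bm\gamma}-g_{\bm\gamma_0}|\,\xi,\qquad\xi=h^2-2he'(1-2g_{\bm\gamma_0}).
\]
By Assumption~\ref{a2}, $E(\xi\mid\bm Z)\ge c\chi^2$ and $E(\xi^2\mid\bm Z)\le C(\chi^4+\chi^2)$. Hence $E\varphi_{\bm\gamma}\ge c\chi^2\|\bm\gamma-\bm\gamma_0\|$ by (\ref{margin}).

For a VC-subgraph class with envelope $\bar\varphi$, the empirical mean $\mathbb P_n$ satisfies $E\sup|(\mathbb P_n-E)\varphi|\le C(E\bar\varphi^2/n)^{1/2}$, with $C$ depending only on the VC index \citep[Theorems 2.6.7 and 2.14.1]{vdv1996}. The class $\{\varphi_{\bm\gamma}:\|\bm\gamma-\bm\gamma_0\|\le u\}$ consists of a fixed function times indicators of a VC class of sets, so its index depends only on $q$. It has envelope $|\xi|I(|Z_1+\bm Z_2\T\bm\gamma_0|\le Cu)$, whose second moment is at most $Cu(\chi^4+\chi^2)$. Since $\mathbb P_n\varphi_{\hat{\bm\gamma}}\le0$, Markov's inequality on the shells $2^ju<\|\bm\gamma-\bm\gamma_0\|\le2^{j+1}u$ yields
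\[
P(\|\hat{\bm\gamma}-\bm\gamma_0\|>u)\le C\sum_{j\ge0}\frac{\{2^ju(\chi^4+\chi^2)/n\}^{1/2}}{2^ju\chi^2}\le C\Big(\frac{1+\chi^{-2}}{nu}\Big)^{1/2}\le C\Big(\frac Ru\Big)^{1/2}.
\]
This proves Theorem~\ref{th2}(i) and (ii).

\medskip\noindent{\it Known covariance.}
Take $k_1$ as above with $\eta=1/2$. Let $P_*$ project onto $\Phi^{-1/2}\operatorname{span}(u_1,\dots,u_{k_1})$, and use the score $f(y)=\hat\delta\T\Phi^{-1/2}P_*\Phi^{-1/2}y$. Since $\Phi\succeq I$, we have $S:=\|P_*\Phi^{-1/2}\delta\|^2\ge3\Delta^2/4$. Also $f(\delta)\sim\N(S,t^2S)$ and $E\sigma_f^2=S+t^2k_1$. So Lemma~\ref{lem2} holds with $R=R(M^{-1})$, and the rest of the argument is unchanged for both estimation and testing.\qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{th4}}
\noindent{\it Proof of Corollary~\ref{cor}.}
By minimum-norm interpolation, the matrices $\Lambda$ allowed in $\mathcal C_{\rm path}$ are exactly $\bm K^{1/2}\Omega\bm K^{1/2}$ with $\Omega\succeq0$ and $\tr\Omega\le1$. They satisfy $\Lambda\preceq\bm K$ and $\lambda_{2j-1}(\Lambda/M)\le\mu_j\lambda_j(\Omega)\le\mu_j/j$. Thus $\mathcal C_{\rm path}\subset\mathcal C$ for $a=2r+1$ and a larger $C_0$, and the upper bounds apply.

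Construction I lies in $\mathcal C_{\rm path}$. In Construction II, $\tr\Omega\le8\theta m^\circ/(M\mu_{J'})$. This is at most one in case (a) with $m=1$, and at most $Cc_2\le1$ in case (b). When $L/\rho$ is fixed, $\ell$ is bounded and $m=1$ suffices. This proves (i).

For (ii), it remains to show that $R(\omega_*)\le CR(M^{-1})$ when $\omega_*$ is the middle term of (\ref{omega}). Put $x=\omega_*/\rho^2$ and $y=k/(nM^2\rho^4)$. As $\ell\le n$, we have $nR(\omega_*)\le1+x+x^2+y$. If $k=\rho^{-1/r}$, then $y=x^{2+1/(2r)}$. If $k=M$, then $x^2\le y$ is equivalent to $M^{4r-1}\ge n$, which holds since $M\ge n^{2r}$. In either case $nR(\omega_*)\le C(1+y)\le CnR(M^{-1})$. The same arguments cover testing.\qed

\medskip\noindent{\it Proof of Theorem~\ref{th4}.}
For a large constant $A$, and then a small $c_3$, put
\[
\theta=c_3(M/n^{2r})^{1/(2r+1)},\qquad J=\lceil An\theta\rceil,\qquad\Lambda=\theta(u_1+u_J)(u_1+u_J)\T .
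\]
The condition on $M$ ensures $\theta\ge1$. Since $\theta J^{2r}\le(2A)^{2r}c_3^{2r+1}M$, we have $J\le M/C_0$ and $2\theta\le M\mu_J$. Hence $\Phi$ lies in both classes. Also $u_1\T\Phi^{-1}u_1\ge1/2$, so $\|\delta\|^2\le2M\rho^2$. Rescale $v=v_\lambda$ so that $v_1=1$. The ratio in the theorem is at least $\theta(1+v_J)^2/(2M\rho^2)$. It therefore suffices to prove $|v_J|\le1/2$ for all $\lambda$.

Let $y_j\in\mathbb R^n$ collect the $j$th coordinates of the errors, and put $\sigma_j=\mu_j/(\mu_j+\lambda)$. The vector $v$ minimizes $\|\sum_j\sigma_jv_jy_j\|^2+n\|v\|^2$ subject to $v_1=1$. Hence
\[
v_J=-\sigma_1\sigma_J\,y_J\T H_\lambda^{-1}y_1,\qquad H_\lambda=nI+\sum_{j\ge2}\sigma_j^2y_jy_j\T .
\]
With probability tending to one, $\|y_1\|\|y_J\|\le4n\theta$ and $\sum_{j=2}^{h+1}y_jy_j\T\succeq hI/4$ for all $16n\le h\le J-2$. The second claim follows by summing (\ref{DS}) with $t=\sqrt h/4$. This event does not involve $\lambda$.

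Let $j_\lambda$ be the number of $j<J$ with $\mu_j\ge\lambda$. For these indices $\sigma_j\ge1/2$, so $H_\lambda\succeq c(n+j_\lambda)I$. If $j_\lambda<J-1$, then $\sigma_J\le\mu_J/\mu_{j_\lambda+1}\le C_0^2(j_\lambda+1)/J$, because $2r>1$. The final bound is trivial if $j_\lambda=J-1$. Therefore $|v_J|\le Cn\theta/J\le C/A\le1/2$.\qed

\section{Verification of Assumption~\ref{a1}}\label{S5}
The $\mu_j$ are the min-max values of the ratio $M^{-1}\sum_if(s_i)^2/\|f\|_K^2$. On $[0,1]$, take $\|f\|_K^2\asymp\int f^2+\int(f^{(r)})^2$.

For $j\le M$, partition $[0,1]$ into at most $2j$ intervals, each of length at most $1/j$ and containing at most $2M/j$ grid points. If $f,\dots,f^{(r-1)}$ vanish at the left endpoints, Taylor's formula bounds the ratio by $Cj^{-2r}$. These are at most $2jr$ linear constraints, so $\mu_{2jr+1}\le Cj^{-2r}$. Together with $\mu_1\le\sup_sK(s,s)$, this is the upper bound.

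With probability tending to one, a fixed fraction of the $M$ cells of length $1/M$ is occupied. The grid then contains $cM$ points that are pairwise at least $1/M$ apart. For $j\le cM/6$, divide them into $3j$ consecutive groups of nearly equal size. For each successive triple of groups, take a smooth bump supported within its span and equal to one on the middle group. These $j$ bumps have disjoint supports and can be chosen with squared norms at most $Cj^{2r-1}$. The ratio is at least $cj^{-2r}$ on their span, which is the lower bound.

On a periodic lattice, the eigenvalues are $\sum_{z\in\mathbb Z^D}(1+\|v+M^{1/D}z\|^2)^{-b}$, with $v$ ranging over the centred cube of $M$ frequencies. For $b>D/2$ this sum is of order $(1+\|v\|^2)^{-b}$, so $\mu_j\asymp j^{-2b/D}$.\qed

\end{document}
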